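\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Optimal Breakdown Points of Weighted Jackknife Empirical Likelihood for $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted jackknife empirical likelihood (WJEL) seeks robust confidence regions by downweighting the pseudo-values of outliers. We determine how far this can succeed for the mean of an arbitrary kernel of degree $k$. If the kernel is not additive up to a bounded term and $n$ is large enough ($n>2k$ suffices for $k\le4$), then at every sample, replacing $k$ observations makes the region unbounded. This holds for all data-driven weights that retain more than $k$ points. The best breakdown point that such weights can guarantee over all samples is exactly $\nu/n$, where $\nu\le k$ is an interaction index of the kernel. We then allow all linear pseudo-values that are exact for additive kernels. If their squared approximation error is $\eta$ and the weights retain a fixed fraction of the sample, the guaranteed breakdown point is $O(\eta^{1/\nu})$. A sparse random jackknife attains this order and, for non-degenerate square-integrable kernels, has a chi-square limit on uncontaminated data. For the Gini mean difference, two outliers break the WJEL, whereas order $\sqrt n$ are needed to break the best linear pseudo-values with the same order of error.

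\vskip.2cm
\noindent{\bf Keywords:} Breakdown point; Weighted jackknife empirical likelihood; Pseudo-values; $U$-statistics; Gini mean difference
\end{abstract}

\section{Introduction}

Empirical likelihood (EL), due to Owen (\cite{Owen}), is simplest when the parameter is a mean. Jing, Yuan and Zhou (\cite{Jing}) reduced $U$-statistics to that case by applying EL to jackknife pseudo-values. Li, Xu and Zhou (\cite{Li}) and Peng and Tan (\cite{Peng}) carried this jackknife empirical likelihood (JEL) over to estimating equations.

A single outlier can make the EL interval for a mean arbitrarily long (Tsao and Zhou \cite{Tsao}). Glenn and Zhao (\cite{Glenn}) and Jiang {\em et al.} (\cite{Jiang}) therefore weighted the terms of the log-likelihood. Sang, Dang and Zhao (\cite{Sang}) did the same for the JEL. They gave a scaled chi-square limit for their weighted JEL (WJEL) under deterministic weights, studied spatial-depth weights by simulation, and left the choice of weights for further research. The idea of treating pseudo-values robustly goes back at least to the trimmed jackknife of Hinkley and Wang (\cite{Hinkley}).

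Breakdown points are known for resampling covariance estimates (Stromberg \cite{Stromberg}) and bootstrap quantiles (Singh \cite{Singh}). It is also known that the mean of a kernel can be estimated robustly by medians of block $U$-statistics; see Joly and Lugosi (\cite{Joly}), Laforgue {\em et al.} (\cite{Laf1}, \cite{Laf2}) and Hieu and Ledent (\cite{Hieu}). These works analyze particular procedures. We know of no published bound on the breakdown point that holds for all weightings of pseudo-values.

In this paper, we give such bounds and show that they are attained. A weight can remove the pseudo-value of an outlier, but the outlier also enters all the other pseudo-values. We show that for large $n$, unless the kernel is additive up to a bounded term, $k$ replacements make the other $n-k$ pseudo-values diverge {\em simultaneously}. The main difficulty is to exclude cancellation, since nothing else is assumed about the kernel or the sample. We do so by a divisibility argument modulo $n-1$. We then ask what is gained by changing the pseudo-values as well. Among linear pseudo-values, the breakdown point guaranteed over all samples is at most a constant times a power of the approximation error, and we find the exact exponent for every such kernel.

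Section 2 states the bounds and the constructions that attain them. Section 3 works out exact consequences for Gini-type statistics, and Section 4 concludes. The Appendix contains the proofs.

\section{Methodology}

\subsection{WJEL regions and their breakdown point}

Let $\X$ be any sample space, let $n>k\ge2$, and let $h:\X^k\to\mathbb R^r$ be symmetric. The parameter is $\theta=\E h(X_1,\dots,X_k)$, so the estimating kernel of \cite{Sang} is $h-\theta$. Write $[n]=\{1,\dots,n\}$ and $X_A=(X_j)_{j\in A}$. The letter $A$ always denotes a $k$-subset of $[n]$. The $U$-statistic $U_n=\binom nk^{-1}\sum_Ah(X_A)$ has jackknife pseudo-values
\begin{align}\label{jack}
V_i=nU_n-(n-1)U^{(-i)}_{n-1}
=\binom{n-1}{k}^{-1}\Big\{(n-1)\sum_{A\ni i}h(X_A)-(k-1)\sum_Ah(X_A)\Big\}.
\end{align}

A {\em weight rule} $\omega$ is any map from samples to probability vectors $(\omega_1,\dots,\omega_n)$. It may depend on $h$. With $S=\{i:\omega_i>0\}$ and a fixed critical value $q>0$, the WJEL log-likelihood ratio and the self-normalized confidence region are
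\begin{align*}
\ell(\theta)&=\inf\Big\{2n\sum_{i\in S}\omega_i\log\frac{\omega_i}{p_i}:\ p_i>0,\ \sum_{i\in S}p_i=1,\ \sum_{i\in S}p_iV_i=\theta\Big\},\\
\mathcal C(X)&=\Big\{\theta:\ \ell(\theta)\le q\,n\sum_i\omega_i^2\Big\}.
\end{align*}
Points of weight zero receive no mass, in agreement with the Lagrange formula for $p_i$ in \cite{Sang}. Allowing mass there would enlarge the region and preserve our upper bounds on the breakdown point.

We say that $\omega$ {\em retains} $s$ points if $|S|\ge s$ at every sample. By the Cauchy--Schwarz inequality, $|S|\ge1/\sum_i\omega_i^2$. Thus a bound on $n\sum_i\omega_i^2$, as in condition C6 of \cite{Sang}, forces a fixed fraction of the sample to be retained. We use the replacement breakdown point of Donoho and Huber (\cite{Donoho}).

\begin{definition}
For $X\in\X^n$, let $m$ be the least integer such that the union of $\mathcal C(Y)$, over all $Y$ differing from $X$ in at most $m$ positions, is unbounded. Put $\eps(\omega,X)=m/n$, or $\eps(\omega,X)=1$ if there is no such $m$. The guaranteed breakdown point is $\eps(\omega)=\min_X\eps(\omega,X)$.
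\end{definition}

\begin{remark}
By Lemma \ref{radius}, the region breaks down exactly when the pseudo-values of positive weight become unbounded. Hence all strictly positive rules have the same breakdown point as the unweighted JEL. This includes spatial-depth weights, because the sample spatial depth of a data point is at least $1/n$.
\end{remark}

An improvement therefore requires zero weights. One rule will attain all our bounds. Let $\mu$ be the $\lceil n/2\rceil$-th smallest of $\|V_1\|,\dots,\|V_n\|$, and let
\begin{align}\label{star}
\omega^*\ \text{ be uniform on }\ \{i:\|V_i\|\le\max(\sqrt n,\mu)\}.
\end{align}
This rule retains $\lceil n/2\rceil$ points.

\subsection{Optimal weights for the jackknife}

Call a symmetric function on $\X^k$ {\em $m$-bounded} if it is bounded in its first $m$ arguments for every fixed value of the other $k-m$.

\begin{definition}
The interaction index $\nu=\nu(h)$ is the least $m\in[k]$ for which no function $a$ makes
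$$h(x_1,\dots,x_k)-a(x_1)-\dots-a(x_k)$$
$m$-bounded. If there is no such $m$, that is, if $h$ is additive up to a bounded term, put $\nu=\infty$.
\end{definition}

To compute the index, fix any $o\in\X$ and set
\begin{align}\label{rho}
a_o(x)=h(x,o,\dots,o)-\frac{k-1}{k}h(o,\dots,o),\qquad
\rho(x_1,\dots,x_k)=h(x_1,\dots,x_k)-\sum_{j=1}^ka_o(x_j).
\end{align}
Then $\rho(x,o,\dots,o)=0$. If $h-\sum_j a(x_j)$ is $m$-bounded for some $m\ge1$, then $a_o-a$ is bounded, so $\rho$ is $m$-bounded too. Consequently, $\rho$ is $m$-bounded if and only if $m<\nu$.

\begin{example}[Gini mean difference]
For $h=|x_1-x_2|$ and $o=0$, we have $|\rho|\le2\min(|x_1|,|x_2|)$ and $\rho(t,t)=-2|t|$. Hence $\nu=2$.
\end{example}

\begin{example}[Variance and Gini covariance]
For $h=(x_1-x_2)^2/2$ and $o=0$, we have $\rho=-x_1x_2$, so $\nu=1$. For $h=(x_1-x_2)\operatorname{sgn}(y_1-y_2)/4$, the difference $h(\cdot,z)-h(\cdot,z')$ is unbounded whenever $z$ and $z'$ have different second coordinates. Again $\nu=1$.
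\end{example}

\begin{example}[All indices occur]
On $\X=[0,\infty)$, let $h=x_1+\dots+x_k+x_{[j]}$, where $x_{[j]}$ is the $j$-th largest argument and $2\le j\le k$. With $o=0$ we get $\rho=x_{[j]}$ and $\nu=j$.
\end{example}

Let $L_k$ be the least common multiple of $1,\dots,k-1$.

\begin{theorem}\label{main}
Suppose that $n>2k$ and that $n-1$ does not divide $L_k$. Use the pseudo-values (\ref{jack}).
\begin{enumerate}
\item[(i)] If $\nu<\infty$, every rule that retains $k+1$ points satisfies
$$\eps(\omega,X)\le k/n\quad\text{for every }X\in\X^n,\qquad\text{and}\qquad\eps(\omega)\le\nu/n.$$
\item[(ii)] If $\nu<\infty$, then $\eps(\omega^*)=\nu/n$. If $\nu=\infty$, then $\eps(\omega^*)>1/2$.
\end{enumerate}
\end{theorem}

The divisibility condition follows from $n>2k$ when $k\le4$, and it excludes only finitely many $n$ for any $k$. Thus the optimal breakdown point is either at most $k/n$ or greater than $1/2$. In degree two we can identify it at each individual sample.

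\begin{theorem}\label{two}
Let $k=2$, $n\ge5$ and $\nu<\infty$, and use the pseudo-values (\ref{jack}). Among rules that retain three points, the maximum of $\eps(\omega,X)$ is $1/n$ if $h(\cdot,X_a)-h(\cdot,X_b)$ is unbounded for some $a,b\in[n]$, and it is $2/n$ otherwise. The rule $\omega^*$ attains the maximum at every $X$.
\end{theorem}

\subsection{A bound for all linear pseudo-values}

The pseudo-values (\ref{jack}) serve to approximate the linear part of $U_n$. Other linear combinations of kernel values can do this too.

\begin{definition}
A linear scheme is a family $V_i=\sum_Ac_{iA}h(X_A)$, $i\in[n]$, whose real coefficients do not depend on the data, and which gives $V_i=k\,a(X_i)$ for every additive kernel $\sum_ja(x_j)$. In terms of $d_{iD}=\sum_{A\supseteq D}c_{iA}$, the requirement is $d_{i\{j\}}=k\,I(i=j)$. The squared approximation error of the scheme is
$$\eta=\frac1n\sum_{i=1}^n\sum_{|D|\ge2}d_{iD}^2.$$
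\end{definition}

Regions, breakdown points and $\omega^*$ are defined for a linear scheme as before. To interpret $\eta$, take i.i.d.\ data with $\E\|h\|^2<\infty$, and let $h^{(j)}$ be the $j$-th Hoeffding projection of $h$. Summing the requirement over $j$ gives $d_{i\emptyset}=1$. Hence
$$V_i=\theta+kh^{(1)}(X_i)+R_i,\qquad R_i=\sum_{2\le|D|\le k}d_{iD}\,h^{(|D|)}(X_D),$$
and orthogonality gives
\begin{align}\label{mse}
\frac1n\sum_{i=1}^n\E\|R_i\|^2\le\eta\,\E\|h\|^2.
\end{align}
For $k=2$ the left side equals $\eta\,\E\|h^{(2)}\|^2$.

Since $\sum_{j\ne i}d_{i\{i,j\}}=k(k-1)$, every scheme has $\eta\ge k^2(k-1)^2/(n-1)$. The jackknife is a linear scheme with $\eta$ of this smallest order; see Remark \ref{average}.

\begin{theorem}\label{lower}
Let $\nu<\infty$ and $0<\alpha\le1$. There is a constant $C$, depending only on $h$ and $\alpha$, such that for every $n>k$, every linear scheme and every rule that retains $\alpha n$ points,
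$$\eps(\omega)\le C\,\eta^{1/\nu}.$$
\end{theorem}

In particular, no such procedure has both $\eta\to0$ and a guaranteed breakdown point bounded away from zero. The quantity $\eps(\omega)$ refers to the least favorable sample, but in two important cases the bounds apply to typical samples too.

\begin{proposition}\label{typical}
Under the respective assumptions of Theorems \ref{main} and \ref{lower}, the bounds $\nu/n$ and $C\eta^{1/\nu}$ hold for $\eps(\omega,X)$ at every $X$ if $\nu=k$. They hold at Lebesgue-almost every $X$ if $\X$ is a Euclidean space and $h$ is a polynomial with $\nu<\infty$.
\end{proposition}

\subsection{Sparse jackknife pseudo-values}

Let $M$ be an integer with $1\le M\le(n-1)/k$. Independently for each $i$, and independently of the data, draw disjoint $k$-subsets $A_{i1},\dots,A_{iM}$ of $[n]\setminus\{i\}$ uniformly at random. Define
\begin{align}\label{sparse}
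V_i=\frac1M\sum_{l=1}^M\Big\{\sum_{j\in A_{il}}h\big(X_i,X_{A_{il}\setminus\{j\}}\big)-(k-1)h(X_{A_{il}})\Big\}.
\end{align}
The term in braces is the jackknife pseudo-value of $X_i$ within a subsample of size $k+1$. The use of random subsets is borrowed from incomplete $U$-statistics (Blom \cite{Blom}, Janson \cite{Janson}), and confining outliers to a few blocks is the idea behind \cite{Joly}, \cite{Laf1} and \cite{Laf2}.

For a nonempty $D\subseteq A_{il}$ of size $j$, we have $d_{iD}=(1-j)/M$ and $d_{i,D\cup\{i\}}=(k-j)/M$. Also $d_{i\{i\}}=k$. Every draw therefore gives a linear scheme, with
$$\eta=\frac{\kappa_k}{M},\qquad\kappa_k=\sum_{j=1}^k\binom kj\{(j-1)^2+(k-j)^2\}.$$

\begin{theorem}\label{attain}
Let $\nu<\infty$ and $n>2k$. With probability at least $1-e^{-n/5}$ over the subsets, the scheme (\ref{sparse}) satisfies
$$\eps(\omega^*)>\frac{M^{-1/\nu}}{20k}=\frac1{20k}\Big(\frac{\eta}{\kappa_k}\Big)^{1/\nu}.$$
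\end{theorem}

The outliers may be chosen with knowledge of the subsets. For $\alpha\le1/2$, Theorem \ref{lower} is thus sharp up to a constant, from $\eta$ of order $1/n$ to $\eta$ of order one. The construction also keeps the usual calibration.

\begin{theorem}\label{wilks}
Let the $X_i$ be i.i.d., let $h$ be measurable with $\E\|h\|^2<\infty$ and mean $\theta_0$, and suppose that $\Sigma=k^2\cov(h^{(1)})$ is positive definite. Use (\ref{sparse}) and $\omega^*$, with $M$ fixed or $M\to\infty$, and put $\hat\theta=\sum_i\omega_i^*V_i$. Then, under the joint law of the data and the subsets,
$$\frac{\ell(\theta_0)}{n\sum_i(\omega_i^*)^2}\stackrel d\to\chi^2_r,\qquad
\sqrt n(\hat\theta-\theta_0)\stackrel d\to N(0,\Sigma+\Gamma/M).$$
Here $\Gamma$ is the covariance matrix of $R_1$ when $M=1$, and $\Gamma/M$ is read as zero if $M\to\infty$. For $k=2$, $\Gamma=3\cov(h^{(2)})$.
\end{theorem}

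A fixed $M$ gives a breakdown point bounded away from zero, at the cost of a larger variance. A slowly growing $M$ keeps the region bounded under any prescribed $o(n)$ number of outliers, with the same asymptotic variance as the JEL on clean data.

\begin{remark}\label{average}
For every $M$, the average of (\ref{sparse}) over the subsets is
$$k\binom{n-1}{k-1}^{-1}\sum_{A\ni i}h(X_A)-(k-1)U_{n-1}^{(-i)},$$
which equals (\ref{jack}). Since $\eta$ is convex in the coefficients, the jackknife has $\eta\le\kappa_k/\lfloor(n-1)/k\rfloor$.
\end{remark}

\section{Exact illustrations}

Table \ref{tab} applies the theorems to the examples above. The JEL column holds because one outlier makes $U_n$ unbounded. In the last column, the weights retain half of the sample and the schemes have $\eta=O(1/n)$, like the jackknife.

\begin{table}[h]
\caption{Number of outliers $n\eps(\omega)$ that causes breakdown, for $n$ as in Theorem \ref{main}.}\label{tab}
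\centering
\begin{tabular}{l|cccc}
\hline\hline
Kernel&$\nu$&JEL&Best WJEL&Best linear scheme\\
\hline
Variance&1&1&1&order $1$\\
Gini covariance&1&1&1&order $1$\\
Gini mean difference&2&1&2&order $\sqrt n$\\
$x_1+\dots+x_k+x_{[j]}$&$j$&1&$j$&order $n^{1-1/j}$\\
\hline\hline
\end{tabular}
\end{table}

For the Gini mean difference of standard exponential data, $h^{(1)}$ and $h^{(2)}$ both have variance $1/3$. The sparse scheme then multiplies the asymptotic variance by $1+3/(4M)$.

The two applications in \cite{Sang} are ratios, so they are not of the form $h-\theta$. They can be treated directly. Let $n\ge4$, and replace two observations by the same point. Consider the kernel that equals one when exactly one of its two arguments is a replaced observation, and zero otherwise. By (\ref{jack}), its pseudo-values are
$$\beta_i=\frac{4}{(n-1)(n-2)}\quad(i\text{ unchanged}),\qquad\beta_i=\frac{2(n-3)}{n-1}\quad(i\text{ replaced}).$$
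All of them are positive. Keep the sample fixed and let $t\to\infty$.

\begin{itemize}
\item The Gini correlation has estimating kernel $\gamma|x_1-x_2|-(x_1-x_2)\operatorname{sgn}(y_1-y_2)$, up to a constant factor. Place the two outliers at $(t,y)$, with $y$ below all observed second coordinates. The two parts of the kernel, $|x_1-x_2|$ and $(x_1-x_2)\operatorname{sgn}(y_1-y_2)$, have pseudo-values $t\beta_i+O(1)$ and $-t\beta_i+O(1)$. For every probability vector $p$, the solution of $\sum_ip_iV_i(\gamma)=0$ is therefore $-1+O(1/t)$, uniformly in $p$. Taking $y$ above the observations gives $1+O(1/t)$.

\item The Gini index has estimating kernel $\theta(x_1+x_2)-|x_1-x_2|$. For positive data, place the two outliers at $t$, and call the new sample $Y$. Every solution of $\sum_ip_iV_i(\theta)=0$ is a weighted average of the ratios $\{t\beta_i+O(1)\}/(2Y_i)$. It is therefore at least $(n-3)/(n-1)-O(1/t)$.
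\end{itemize}

In both cases, two outliers move the entire WJEL confidence set, whatever the weights and the critical value.

\section{Conclusion}

The interaction index determines how much the guaranteed breakdown point can gain from weighting pseudo-values. Under the conditions of Section 2, a kernel of finite index has optimum $\nu/n$ with the jackknife, and optimum of order $\eta^{1/\nu}$ among linear schemes. These bounds do not apply to procedures that trim the data or truncate the kernel before forming pseudo-values. The positive results concern boundedness under contamination and calibration without it; they do not assert nominal coverage under contamination.

Two questions remain:
\begin{itemize}
\item What is the best constant in Theorem \ref{lower} for the Gini mean difference?
\item Does Theorem \ref{main} hold at the finitely many excluded sizes $n>2k$ when $k\ge5$?
\end{itemize}

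\section{Appendix}

Write $V_i(g;w)$ for the $i$-th pseudo-value of a kernel $g$ on a list $w$. For every linear scheme, (\ref{rho}) gives
\begin{align}\label{split}
V_i(h;Y)=k\,a_o(Y_i)+V_i(\rho;Y).
\end{align}
We begin with five lemmas. The first adapts the observation of Tsao and Zhou (\cite{Tsao}) to weights.

\begin{lemma}\label{radius}
With $\delta=1-e^{-q/(2n)}$,
$$\frac\delta2\max_{i\in S}\|V_i\|\le\sup_{\theta\in\mathcal C}\|\theta\|\le\max_{i\in S}\|V_i\|.$$
\end{lemma}
\textbf{Proof.} The region lies in the convex hull of $\{V_i:i\in S\}$, which gives the upper bound. It contains $\hat\theta=\sum_j\omega_jV_j$. For $i\in S$, take $p_j=(1-\delta)\omega_j+\delta I(j=i)$. Then $\theta_i=(1-\delta)\hat\theta+\delta V_i$ satisfies
$$\ell(\theta_i)\le-2n\log(1-\delta)=q\le q\,n\sum_j\omega_j^2.$$
So $\theta_i\in\mathcal C$, and $\delta\|V_i\|\le\|\theta_i\|+\|\hat\theta\|$. \done

\medskip
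In particular, by (\ref{star}), the region of $\omega^*$ stays bounded whenever at least $n/2$ pseudo-values do.

\begin{lemma}\label{limit}
Let $(v_t)$ be a sequence in a finite-dimensional real vector space, and let $e$ be a linear form with $|e(v_t)|\to\infty$. There are a subsequence and a vector $f$ with $e(f)=1$ such that $|\lambda(v_t)|\to\infty$ along this subsequence for every linear form $\lambda$ with $\lambda(f)\ne0$.
\end{lemma}
\textbf{Proof.} The forms that are bounded along a given subsequence make up a vector space. Choose a subsequence for which this space $\mathcal B$ has maximal dimension. Every form outside $\mathcal B$ diverges along it, since otherwise a further subsequence would enlarge $\mathcal B$. As $e\notin\mathcal B$, there is a vector $f$ annihilated by $\mathcal B$ with $e(f)=1$. \done

\medskip
We now reduce the problem to a finite alphabet. Suppose $\nu<\infty$. Some coordinate of $\rho$, denoted by $\rho_*$, satisfies
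$$|\rho_*(x_{1t},\dots,x_{\nu t},y_{\nu+1},\dots,y_k)|\to\infty$$
for suitable sequences $x_{jt}$ and fixed points $y_j$. Let $G\subseteq\X$ be a finite set containing $o,y_{\nu+1},\dots,y_k$. Let $B=\{b_1,\dots,b_\nu\}$ consist of new symbols, and put $\Omega=G\cup B$. Let $\sigma_t:\Omega\to\X$ fix $G$ and send $b_j$ to $x_{jt}$. It acts on lists entry by entry.

\begin{lemma}\label{alphabet}
After passing to a subsequence, there is a symmetric $f:\Omega^k\to\mathbb R$ such that:
\begin{enumerate}
\item[(a)] $f(u,o,\dots,o)=0$ for all $u\in\Omega$;
\item[(b)] $f$ vanishes on tuples with fewer than $\nu$ entries in $B$;
\item[(c)] $f(b_1,\dots,b_\nu,y_{\nu+1},\dots,y_k)=1$;
\item[(d)] for every $n$, every linear scheme and every $w\in\Omega^n$, if $w_i\in G$ and $V_i(f;w)\ne0$, then $\|V_i(h;\sigma_tw)\|\to\infty$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} Apply Lemma \ref{limit} to $v_t=\rho_*\circ\sigma_t$ in the space of symmetric functions on $\Omega^k$, with $e$ the evaluation in (c). The evaluations in (a) and (b) are bounded along $(v_t)$, because $\rho(x,o,\dots,o)=0$ and $\rho$ is $(\nu-1)$-bounded. They must therefore vanish at $f$. Finally, $g\mapsto V_i(g;w)$ is a linear form, so (d) follows from (\ref{split}). \done

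\begin{lemma}\label{divide}
Use the jackknife, and suppose that $n-1$ does not divide $L_k$. For every $s\in G^{n-k}$ there is $z\in\Omega^k$, with at most $\nu$ entries in $B$, such that $V_i(f;(s,z))\ne0$ for all $i\le n-k$.
\end{lemma}
\textbf{Proof.} Call a tuple admissible if at most $\nu$ of its entries lie in $B$. For $0\le j\le k$, put
$$\psi_j(u_1,\dots,u_j)=\sum_{D\subseteq[j]}(-1)^{j-|D|}f(u_D,o,\dots,o).$$
Each $\psi_j$ is symmetric and vanishes if one of its arguments is $o$. By (a), $\psi_0=\psi_1=0$. M\"obius inversion gives $f(u)=\sum_{D\subseteq[k]}\psi_{|D|}(u_D)$. On any list of length at least $k$, the $U$-statistic of $f$ is thus the sum over $j$ of $\binom kj$ times the $U$-statistic of $\psi_j$. Set $f_j=\binom kj\binom{n-1}j^{-1}\psi_j$. Applying (\ref{jack}) in each degree yields
\begin{align}\label{integer}
V_i(f;w)=(n-1)\sum_{j=2}^k\ \sum_{|D|=j,\ D\ni i}f_j(w_D)-T(w),\qquad
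T(w)=\sum_{j=2}^k(j-1)\sum_{|D|=j}f_j(w_D).
\end{align}
Note that $T(w)$ does not depend on $i$.

Let $\Lambda$ be the additive subgroup of $\mathbb R$ generated by the numbers $f_j(u)$, with $2\le j\le k$ and $u\in\Omega^j$ admissible. It is finitely generated and torsion-free, and it is nonzero by (c). Hence $\Lambda\cong\mathbb Z^N$ for some $N\ge1$.

Suppose that the lemma fails for some $s$. For every admissible $z$, some pseudo-value then vanishes, and (\ref{integer}) gives
\begin{align}\label{congruence}
T(s,z)\in(n-1)\Lambda.
\end{align}
Fix $2\le j\le k$ and an admissible $u\in\Omega^j$. For $D\subseteq[j]$, let $z^D$ have entry $u_l$ in position $l\in D$ and entry $o$ elsewhere. Consider the alternating sum $\sum_D(-1)^{j-|D|}T(s,z^D)$. A term of $T$ that omits one of the first $j$ positions of $z$ cancels in this sum. A term that has $o$ among its arguments is zero. By (\ref{congruence}), what remains satisfies
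$$\sum_{l=j}^k(l-1)\sum_{E\subseteq[n-k],\ |E|=l-j}f_l(u,s_E)\in(n-1)\Lambda.$$
All the tuples $(u,s_E)$ are admissible, and the term with $l=j$ is $(j-1)f_j(u)$. Downward induction from $j=k$ therefore shows that $(j-1)f_j(u)\in(n-1)\Lambda$ for all $j$ and all admissible $u$. Thus $L_k\Lambda\subseteq(n-1)\Lambda$. In $\mathbb Z^N$ this forces $n-1$ to divide $L_k$, a contradiction. \done

\medskip
For the last lemma, extend $f$ multilinearly to measures on $\Omega$, and let a power denote a repeated argument. Given probability vectors $P$ on $G$ and $Q$ on $B$, set
$$F_\tau=(1-\tau)P+\tau Q,\qquad g_\tau(u)=kf(u,F_\tau^{k-1})-(k-1)f(F_\tau^k).$$

\begin{lemma}\label{signal}
There are $P$, $Q$ and constants $c_1>0$, $0<\tau_0<1$ such that $|g_\tau(u)|\ge c_1\tau^\nu$ for all $u\in G$ and $0<\tau\le\tau_0$.
\end{lemma}
\textbf{Proof.} Put $l=k-\nu$. The polynomial $f(Q^\nu,P^l)$ is homogeneous in each of $Q$ and $P$, and it has a nonzero coefficient by symmetry and (c). We can therefore fix a probability vector $Q$ such that $\pi(P)=f(Q^\nu,P^l)$ does not vanish identically on the simplex. By (b) and the identity $k\binom{k-1}\nu=l\binom k\nu$, for $u\in G$,
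$$g_\tau(u)=\binom k\nu\gamma_u(P)\,\tau^\nu+O(\tau^{\nu+1}),\qquad
\gamma_u(P)=l\,f(Q^\nu,u,P^{l-1})-(k-1)\pi(P),$$
where the first term of $\gamma_u$ is absent if $l=0$. A finite product of nonzero polynomials on a simplex is nonzero. It thus suffices to show that no $\gamma_u$ vanishes identically.

Let $\delta_u$ be the point mass at $u$. Put $P_s=\delta_u+s(P-\delta_u)$ and $\phi(s)=\pi(P_s)=\sum_j\phi_js^j$. Differentiation gives $s\phi'(s)=l\phi(s)-lf(Q^\nu,u,P_s^{l-1})$, so
$$\gamma_u(P_s)=-s\phi'(s)-(\nu-1)\phi(s)=-\sum_j(j+\nu-1)\phi_js^j.$$
Suppose $\gamma_u\equiv0$. If $\nu\ge2$, all $\phi_j$ vanish, so $\pi(P)=0$ for every $P$. If $\nu=1$, then $\pi$ is constant, and its value is $\pi(\delta_o)=0$ by (a). Both conclusions contradict the choice of $Q$. \done

\medskip
\noindent\textbf{PROOF OF THEOREM \ref{main}.}
(i) Given $X$, let $G$ contain its entries. Apply Lemma \ref{divide} with $s=(X_1,\dots,X_{n-k})$, and put $Y^t=\sigma_t(s,z)$. By Lemma \ref{alphabet}(d), the first $n-k$ pseudo-values of $Y^t$ all diverge. For each $t$, at least one of them has positive weight. By Lemma \ref{radius}, the union of the regions $\mathcal C(Y^t)$ is unbounded.

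Each $Y^t$ differs from $X$ in at most $k$ positions, so $\eps(\omega,X)\le k/n$. Let $X'$ be obtained from $(s,z)$ by changing its entries in $B$ to $o$. Each $Y^t$ differs from $X'$ in at most $\nu$ positions, so $\eps(\omega)\le\nu/n$.

(ii) Replace $m$ observations, where $m<\nu$ and $m\le n/2$. Every term of $V_i(\rho;Y)$ has fewer than $\nu$ varying arguments and is bounded. By (\ref{split}), the $n-m\ge n/2$ pseudo-values of the unchanged observations are bounded, and so is the region of $\omega^*$. If $\nu=\infty$, this gives $\eps(\omega^*)>1/2$. Otherwise it gives $\eps(\omega^*)\ge\nu/n$, and equality follows from (i), since $\lceil n/2\rceil\ge k+1$. \done

\medskip
\noindent\textbf{PROOF OF THEOREM \ref{two}.}
If $X_j$ is replaced by $x$, then for $i\ne j$,
\begin{align}\label{one}
V_i=\binom{n-1}2^{-1}\sum_{l\ne j}\{h(x,X_i)-h(x,X_l)\}+\text{a term free of }x.
\end{align}
If all the differences are bounded, then $\eps(\omega^*,X)\ge2/n$, and Theorem \ref{main} gives the matching upper bound.

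Otherwise, choose a coordinate $h_*$ and points $x_t$ with $|h_*(x_t,X_a)-h_*(x_t,X_b)|\to\infty$. Lemma \ref{limit}, applied to $v_t=(h_*(x_t,X_l))_{l\le n}$, gives $f\in\mathbb R^n$ with $f_a-f_b=1$. Put $u_l=f_l-n^{-1}\sum_if_i$, and choose $j$ so that $|u_j|$ is the smallest nonzero value among the $|u_l|$. For every $i\ne j$,
$$\sum_{l\ne j}(f_i-f_l)=(n-1)u_i+u_j\ne0,$$
because either $u_i=0$ or $(n-1)|u_i|>|u_j|$. So all $n-1$ pseudo-values in (\ref{one}) diverge along a subsequence. Lemma \ref{radius} gives $\eps(\omega,X)=1/n$ for every rule under consideration. \done

\medskip
\noindent\textbf{PROOF OF THEOREM \ref{lower}.}
Take $G=\{o,y_{\nu+1},\dots,y_k\}$. Then $f$ and the objects in Lemma \ref{signal} can be fixed in terms of $h$ alone. For $0<\tau\le\tau_0$, draw $w_1,\dots,w_n$ independently from $F_\tau$. The Hoeffding decomposition gives $V_i(f;w)=g_\tau(w_i)+R_i$. By (b), $\E f^2\le\binom k\nu\tau^\nu\max f^2$.

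Let $N$ count the indices with $w_i\in B$, and let $Z$ count those with $w_i\in G$ and $V_i(f;w)=0$. Every index counted by $Z$ has $|R_i|\ge c_1\tau^\nu$. Hence (\ref{mse}) gives
$$\E N=\tau n,\qquad\E Z\le\frac{n\eta\,\E f^2}{c_1^2\tau^{2\nu}}\le C_1n\eta\tau^{-\nu},$$
where $C_1$ depends only on $h$.

Set $\tau=(9C_1\eta/\alpha)^{1/\nu}$ and $\tau_1=\min(\tau_0,\alpha/9)$. If $\tau>\tau_1$, then trivially $\eps(\omega)\le1\le\tau/\tau_1$. If $\tau\le\tau_1$, Markov's inequality shows that with probability at least $1/3$,
$$N\le3\tau n\le\alpha n/3\qquad\text{and}\qquad Z\le\alpha n/3.$$
Fix such a $w$. By Lemma \ref{alphabet}(d), all but at most $2\alpha n/3$ pseudo-values of $\sigma_tw$ diverge. For each $t$, one of these has positive weight, so the union of the regions is unbounded. Let $X'$ be obtained from $w$ by changing its entries in $B$ to $o$. Then $\eps(\omega)\le\eps(\omega,X')\le N/n\le3\tau$. In both cases $\eps(\omega)\le C\eta^{1/\nu}$. \done

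\medskip
\noindent\textbf{PROOF OF PROPOSITION \ref{typical}.}
The proofs of Theorems \ref{main} and \ref{lower} each produce a sample $X'$, a set $I$ of replaced positions, and a set $J\subseteq[n]\setminus I$. The pseudo-values indexed by $J$ all diverge, and $J$ is so large that it meets the support of the weights at every sample. It suffices to obtain the same divergence starting from $X$.

If $\nu=k$, use the same replacements. The terms of $V_i(\rho;\cdot)$ with $A\subseteq I$ are the same for $X$ and $X'$. All other terms are bounded, since $\rho$ is $(k-1)$-bounded. Now apply (\ref{split}).

If $h$ is a polynomial, each $\|V_i\|^2$ with $i\in J$ is a polynomial in the replacements, whose coefficients are polynomials in $X$. It is nonconstant at $X=X'$, and hence at almost every $X$. Finitely many nonconstant polynomials diverge together along any ray on which none of their leading homogeneous parts vanishes. \done

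\medskip
\noindent\textbf{PROOF OF THEOREM \ref{attain}.}
We use the standard union bound for random expanders. Put $\tau=M^{-1/\nu}/(20k)\le1/40$ and $m=\lfloor\tau n\rfloor$. If $m=0$, there is nothing to prove. Otherwise fix $I\subseteq[n]$ with $|I|=m$, and call $i$ spoiled if $|A_{il}\cap I|\ge\nu$ for some $l$. These events are independent over $i$. As $n\ge5$, each has probability at most
$$M\binom k\nu\Big(\frac m{n-1}\Big)^\nu\le M\Big(\frac{5k\tau}4\Big)^\nu\le\frac1{16}.$$
By Hoeffding's inequality, the probability that more than $19n/40$ indices are spoiled is at most
$$\exp\{-2n(19/40-1/16)^2\}\le e^{-0.34n}.$$
The number of sets $I$ is at most $(en/m)^m\le(40e)^{n/40}\le e^{0.12n}$. With probability at least $1-e^{-n/5}$, every $I$ therefore leaves at least $n/2$ indices that are neither spoiled nor in $I$.

For such an index $i$, each term in (\ref{sparse}) has fewer than $\nu$ arguments in $I$. By (\ref{split}), $V_i$ stays bounded as $X_I$ varies, whatever the sample. Thus $\eps(\omega^*)\ge(m+1)/n>\tau$. \done

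\medskip
\noindent\textbf{PROOF OF THEOREM \ref{wilks}.}
Put $W_i=V_i-\theta_0$ and $\Sigma_M=\Sigma+\Gamma/M$. We first show that
\begin{align}\label{three}
n^{-1/2}\sum_iW_i\stackrel d\to N(0,\Sigma_M),\qquad
n^{-1}\sum_iW_iW_i^T\stackrel p\to\Sigma_M,\qquad
\max_i\|W_i\|=o_p(\sqrt n).
\end{align}
The argument conditions on the data, as is usual for incomplete $U$-statistics (\cite{Janson}). We use Hoeffding's central limit theorem $\sqrt n(U_n-\theta_0)\stackrel d\to N(0,\Sigma)$ and the strong law for $U$-statistics with integrable kernels (see \cite{Lee}).

We have $W_i=kh^{(1)}(X_i)+R_i$. The two terms are uncorrelated, and $\cov(R_i)=\Gamma/M$, because different subsamples in (\ref{sparse}) share only the index $i$. Let $\E_*$ denote expectation given the data, and put $\xi_i=W_i-\E_*W_i=R_i-\E_*R_i$. Given the data, the $\xi_i$ are independent and centered. By Remark \ref{average},
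\begin{align}\label{clt}
n^{-1/2}\sum_iW_i=\sqrt n(U_n-\theta_0)+n^{-1/2}\sum_i\xi_i.
\end{align}

Suppose first that $M\to\infty$. Both $\E\|n^{-1/2}\sum_i\xi_i\|^2$ and $n^{-1}\sum_i\E\|R_i\|^2$ are at most $\operatorname{tr}(\Gamma)/M\to0$. The first part of (\ref{three}) follows from (\ref{clt}). The other two follow from the same statements for the i.i.d.\ vectors $kh^{(1)}(X_i)$.

Now let $M$ be fixed. The $W_i$ have a common square-integrable law that does not depend on $n$. This gives the last part of (\ref{three}) by a union bound. The matrix $n^{-1}\sum_i\E_*(W_iW_i^T)$ is a $U$-statistic of degree $kM+1$, so it converges to $\Sigma_M$. Its difference from $n^{-1}\sum_iW_iW_i^T$ tends to zero in $L^1$. Indeed, the part with $\|W_i\|\le K$ has conditional variance $O(K^4/n)$, and the rest has expected norm at most $2\E\{\|W_1\|^2I(\|W_1\|>K)\}$. This proves the second part.

By Remark \ref{average}, $\E_*W_i$ does not depend on $M$. Jensen's inequality, applied with $\lfloor(n-1)/k\rfloor$ in place of $M$, gives $\E\|\E_*W_i-kh^{(1)}(X_i)\|^2\to0$. Hence
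$$n^{-1}\sum_i\E_*(\xi_i\xi_i^T)\stackrel p\to\Sigma_M-\Sigma=\Gamma/M.$$
The variables $\|\xi_i\|^2\le2\|W_i\|^2+2\E_*\|W_i\|^2$ are uniformly integrable, so the conditional Lindeberg condition holds in probability. The conditional characteristic function of $n^{-1/2}\sum_i\xi_i$ therefore converges in probability to that of $N(0,\Gamma/M)$. Since $U_n$ depends only on the data, (\ref{clt}) yields the first part of (\ref{three}).

By (\ref{three}), $\omega^*$ is uniform on $[n]$ with probability tending to one, which gives the limit of $\hat\theta$. Next, if zero is not interior to the convex hull of the $W_i$, some unit vector $u$ has $u^TW_i\ge0$ for all $i$. In that case,
$$n^{-1}\sum_i(u^TW_i)^2\le\max_i\|W_i\|\ \Big\|n^{-1}\sum_iW_i\Big\|=o_p(1).$$
As $\Sigma_M$ is positive definite, this event has probability tending to zero. Theorem 2.1 of Hjort, McKeague and Van Keilegom (\cite{Hjort}) states that this hull condition and the three limits (\ref{three}) imply that the EL statistic converges in law to $\zeta^T\Sigma_M^{-1}\zeta$, where $\zeta\sim N(0,\Sigma_M)$. This law is $\chi_r^2$. \done

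\end{document}
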